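\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Regret for Pure Equilibria of\\ Zero-Sum Games with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who controls both players of an unknown $m\times l$ zero-sum game with a pure Nash equilibrium, and who observes one noisy payoff in each of $T$ rounds. Y\i lmaz and Dimitrakakis evaluate such a learner in two ways. The \emph{absolute Nash regret} charges each action pair played the distance between its payoff and the value of the game. The \emph{external regret} charges what the two players could gain by deviating from that pair. We determine both minimax regrets up to universal constants, for all $m$, $l$ and $T$. The first is $\Theta(\min\{T,\sqrt{(m+l)T}\})$, so the learner can stay close to the value while leaving almost all of the matrix unseen. The second is $\Theta(T^{4/7})$ for $2\times2$ games and $\Theta(\min\{T,(ml)^{1/3}T^{2/3}\})$ for all other sizes with $m,l\ge2$. In particular, the previously stated bound on the external regret cannot be attained by any algorithm. We also determine the full trade-off between the two regrets up to a logarithmic factor, and find the exact instance-dependent coefficient of $\ln T$ for each of them on generic games.
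\end{abstract}

\section{Introduction}

This paper concerns two-player zero-sum games (TPZSGs) whose payoff matrix has to be learned from play. We use the model of Y\i lmaz and Dimitrakakis \cite{yd}. The game has a pure Nash equilibrium (NE), a single learner selects the actions of both players, and only a noisy payoff of the selected pair is revealed. Their work asks whether Explore-Then-Commit (ETC) and elimination perform as well in such games as in multi-armed bandits, and how the regret depends on the instance. It gives upper bounds that sum over all $ml$ action pairs, and no lower bounds.

In a bandit, an arm that earns nearly the optimal reward is a nearly optimal arm. In a game, a pair can earn exactly the value and still be far from an equilibrium. Moreover, the evidence that a row is slightly exploitable may lie only in a column that is very costly to play. We show that, as a result, earning the value and playing an equilibrium are different statistical problems. They have different exponents in $T$, they depend differently on the size of the game, and they can be in conflict.

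\paragraph{Contributions.} Let $m\ge l$ and $m\ge2$. We prove the following minimax rates. Each holds up to universal constants, after being capped at $T$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Size of the game & Absolute Nash regret & External regret\\
\midrule
$l=1$ (the classical bandit) & $\sqrt{mT}$ & $\sqrt{mT}$\\
$m=l=2$ & $\sqrt{T}$ & $T^{4/7}$\\
$m\ge3,\ l\ge2$ & $\sqrt{(m+l)T}$ & $(ml)^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}

For the absolute Nash regret, the best bound we know to follow from earlier work is $O(\sqrt{mlT\ln T})$. We replace the product $ml$ by the sum $m+l$ and remove the logarithm, with an algorithm that stores a constant number of variables (Section~\ref{sec:duel}). For the external regret, an ETC algorithm is optimal in the last line of the table, and $2\times2$ games have a rate of their own (Section~\ref{sec:ext}). We then find the smallest external regret compatible with a given budget on the absolute Nash regret (Section~\ref{sec:ve}). Finally, we give the optimal instance-dependent constants in closed form. Each has $m+l-2$ terms and can be attained without losing the minimax rate (Section~\ref{sec:verify}).

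\section{Related Work}

Matrix games with bandit feedback and observed actions were studied in \cite{olo}. Against an arbitrary opponent, polylogarithmic instance-dependent bounds on the signed Nash regret are now known \cite{ito26,zhangnash}. In self-play, adversarial bandit algorithms \cite{ab} have regret $O(\sqrt{(m+l)T})$ against the best fixed actions, and Tsallis-INF has logarithmic regret at a strict pure NE \cite{ito25}. These criteria allow gains in some rounds to cancel losses in others, so they do not bound either regret considered here. The closest result is the analysis of Maximin-UCB in \cite{ito26}, which counts the plays of each pair whose payoff is below the value. Applied to both players, that argument bounds the absolute Nash regret by $O(\sqrt{mlT\ln T})$.

If the learner is charged the duality gap of its \emph{mixed} strategies, a cumulative gap of $\tilde O(\sqrt T)$ is attainable in every game \cite{baijin,hait,zhanglast}. Our lower bounds show that this fails when the charge is the gap of the pair actually played. For the mixed-strategy criterion, \cite{abe} proves that Thompson sampling has logarithmic regret at a unique pure NE, with a lower bound for separable games. The sample complexity of identifying a pure NE or a maximin action is studied in \cite{maiti,gkk}. The exponent $4/7$ has appeared for bandits with three batches \cite{perchet} and for a specially constructed partial monitoring game \cite{lattimore}. In the latter, as here, exploration is available at two different prices.

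Several of our tools have known antecedents. Without noise, locating a non-strict saddle point can require reading essentially the whole matrix \cite{ltt}, whereas its value can be compared with a threshold by a walk that discards one row or column per query; see \cite{bienstock,dallant} for this line of work. Letting a surviving candidate accumulate a budget, so as to avoid a union bound, is an idea from streaming bandits \cite{aw}. Section~\ref{sec:duel} combines such a walk with budgets on both sides, and adds a cap on winnings that controls the regret. Section~\ref{sec:ext} uses median elimination \cite{emm}, and Section~\ref{sec:ve} uses phased elimination as in \cite{ao,yd}. Section~\ref{sec:verify} follows the lower-bound method of \cite{gl} and the verification approach of \cite{karnin}. Its formula is a matrix-game counterpart of the dueling bandit constant of \cite{komiyama}.

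\section{Preliminaries}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $x_\pm=\max\{\pm x,0\}$.

\subsection{Two-Player Zero-Sum Games}

A game is a matrix $A\in[-1,1]^{m\times l}$. The row player maximizes and the column player minimizes. Put $d=m+l$ and $N=ml$. Replacing $A$ by $-A^\top$ exchanges the players, so we assume $m\ge l$. We also assume $m\ge2$.

\begin{definition}[Pure Nash equilibrium]
A pair $(i^*,j^*)$ is a pure NE if $A(i,j^*)\le A(i^*,j^*)\le A(i^*,j)$ for all $i,j$. It is strict if these inequalities are strict for $i\ne i^*$ and $j\ne j^*$.
\end{definition}

Let $\cP$ be the set of games that have a pure NE. For $A\in\cP$, the value is
\[
v=A(i^*,j^*)=\max_i\min_jA(i,j)=\min_j\max_iA(i,j).
\]

\subsection{Games with Bandit Feedback}

The learner knows $m$, $l$, $T$ and that $A\in\cP$. It does not know $v$. In round $t$ it selects $(i_t,j_t)$, possibly at random, and observes $r_t=A(i_t,j_t)+\xi_t$. Given the past and the selected pair, the noise has mean zero and is $1$-subgaussian. Our upper bounds hold for all such noise. Lower bounds and minimax values refer to independent standard Gaussian noise.

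An algorithm is simply cut off when round $T$ ends. We write $n_{ij,T}$ for the number of plays of $(i,j)$, and set $L=2\ln(2NT^2)$.

\subsection{Gap Notions}

The exploitabilities of row $i$ and column $j$ are
\[
a_i=v-\min_jA(i,j)\ge0,\qquad b_j=\max_iA(i,j)-v\ge0.
\]
In these terms, the two gaps of \cite{yd} are
\[
\Delta_{ij}=\max_{i'}A(i',j)-\min_{j'}A(i,j')=a_i+b_j,\qquad \Delta^*_{ij}=v-A(i,j).
\]
A pair is a pure NE exactly when $\Delta_{ij}=0$. Since $-b_j\le\Delta^*_{ij}\le a_i$, we have $|\Delta^*_{ij}|\le\Delta_{ij}\le2$.

\subsection{Regret Notions}

\begin{definition}[External and absolute Nash regret]
\[
R_T(A)=\sum_{i,j}\Delta_{ij}\,\E[n_{ij,T}],\qquad V_T(A)=\sum_{i,j}|\Delta^*_{ij}|\,\E[n_{ij,T}].
\]
\end{definition}

Thus $V_T\le R_T$. The quantity $V_T$ is the criterion used in the experiments of \cite{yd}, and it bounds the absolute value of their signed Nash regret. The quantity $R_T$ is their Definition~3, and we keep their name for it. It compares each round with the best responses in that round, so it can be much larger than the regret against the best fixed actions. Our lower bounds make no claim about that weaker notion or about the signed Nash regret.

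The minimax regrets are
\[
\mathfrak R_T=\inf_{\text{algorithms}}\ \sup_{A\in\cP}R_T(A),\qquad \mathfrak V_T=\inf_{\text{algorithms}}\ \sup_{A\in\cP}V_T(A).
\]
The next lemma shows that assuming a unique equilibrium, as \cite{yd} does, changes neither of them.

\begin{lemma}\label{lem:dense}
For every algorithm, the suprema of $R_T$ and $V_T$ over $\cP$ equal their suprema over games with a strict, and hence unique, pure NE.
\end{lemma}
\begin{proof}
Let $(i^*,j^*)$ be a pure NE of $A$. Let $E$ equal $1$ on the rest of row $i^*$, $-1$ on the rest of column $j^*$, and $0$ elsewhere. Then $(1-\eta)A+\eta E$ has a strict NE for $\eta\in(0,1]$. As $\eta\to0$, the gaps converge, and under Gaussian noise the law of the $T$ rounds converges in total variation.
\end{proof}

\section{TPZSG-Duel Algorithm}\label{sec:duel}

Suppose for a moment that $v$ is known. An entry below $v$ rules out its row, an entry above $v$ rules out its column, and an entry equal to $v$ can be played at no cost. So fewer than $m+l$ entries need to be examined. We must carry this out with noise, without knowing $v$, and without paying for a union bound over the examined entries.

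Algorithm~\ref{alg:tour} does so by a sequence of \emph{duels}. Every action holds some capital. Given a guess $\theta$ for the value, the current column pays the current row $r_t-\theta$ in each round, and both pay a fee $\phi$. An action is removed when its capital runs out. A positive fee forces the tournament to finish, which makes it a test of $\theta$. A negative fee lets it continue indefinitely when $\theta$ is accurate.

The winner of a duel may keep at most $1/\eps$ of its gain. Without this cap, the same capital could pass back and forth between the two sides many times, and every transfer would cost regret.

\begin{algorithm}[ht]
\caption{$\textsc{Tournament}(\theta,\eps,\phi,h)$}\label{alg:tour}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta\in[-1,1]$, $\eps\in(0,1]$, $\phi\in\{2\eps,-2\eps\}$, $h\ge1$
\State \textbf{Initialize:} every row and every column is present and has capital $h/\eps$
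\While{at least one row and one column remain}\Comment{One duel}
\State Let $i$ and $j$ be the first remaining row and column, with capitals $W$ and $U$
\State Play $(i,j)$ repeatedly, and let $S_t$ be the sum of $r-\theta$ over the first $t$ of these plays
\State Stop at the first $\tau$ at which $W_\tau=W+S_\tau-\phi\tau$ or $U_\tau=U-S_\tau-\phi\tau$ is at most $0$
\State Set the two capitals to $\min\{W_\tau,W+1/\eps\}$ and $\min\{U_\tau,U+1/\eps\}$
\State Remove each of $i$ and $j$ whose capital is at most $0$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{TPZSG-Duel (if $T\le d$, play arbitrarily)}\label{alg:duel}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\rho=\sqrt{d/T}$, $w_s=(3/4)^s$, $K=\min\{s:w_s\le\rho\}$, $\theta_0=0$
\For{$s=0,\dots,K-1$}\Comment{Search Phase}
\State Run $\textsc{Tournament}(\theta_s,\,w_s/6,\,w_s/3,\,K-s)$
\State Set $\theta_{s+1}=\theta_s-w_s/4$ if all rows were removed, and $\theta_{s+1}=\theta_s+w_s/4$ otherwise
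\EndFor
\For{$q=0,1,\dots$, with $\eps_q=2^q\rho$}\Comment{Tracking Phase}
\State If $\eps_q\le1$, run $\textsc{Tournament}(\theta_K,\,\eps_q,\,-2\eps_q,\,3)$; otherwise play arbitrarily until round $T$
\EndFor
\end{algorithmic}
\end{algorithm}

Only the capitals of the current row and column have to be stored.

\begin{theorem}\label{thm:value}
For every $A\in\cP$, Algorithm~\ref{alg:duel} satisfies $V_T(A)\le C\sqrt{(m+l)T}$. Moreover,
\[
\mathfrak V_T\asymp\min\{T,\sqrt{(m+l)T}\}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
An exponential of the capital of an equilibrium action is a supermartingale, even with the cap. Hence the probability of removing that action does not grow with the number of its opponents. By Wald's identity, the cost of a duel can be charged to the capital of its loser, and the cap bounds the sum of these capitals by $d(h+1)/\eps$. The costs of successive tournaments form geometric sums. See Appendix~\ref{app:value}.
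\end{proof}

\section{TPZSG-Halving and TPZSG-$2{\times}2$ Algorithms}\label{sec:ext}

We now turn to the external regret. Suppose that each of several numbers has an estimator whose precision is set by an integer $k$. \emph{Halving with parameter $k$} looks for the largest of these numbers as follows. In stage $s=0,1,\dots$, as long as $p_s\ge2$ candidates remain, it estimates each of them afresh with parameter $\lceil(3/2)^sk\rceil$ and keeps the best $\lfloor p_s/2\rfloor$. It returns the last candidate, together with a fresh estimate of it with parameter $k$. The smallest number is sought in the same way.

\begin{algorithm}[ht]
\caption{TPZSG-Halving}\label{alg:halving}
\begin{algorithmic}[1]
\State The estimator of an entry with parameter $k$ is the mean of $k$ plays
\State The estimator of a row minimum or column maximum is halving on the entries of that line
\State With $k=\lceil(T/N)^{2/3}\rceil$, use halving to find a row $\hat\imath$ with large minimum\Comment{Exploration Phase}
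\State With the same $k$, use halving to find a column $\hat\jmath$ with small maximum
\State Play $(\hat\imath,\hat\jmath)$ until round $T$\Comment{Commit Phase}
\end{algorithmic}
\end{algorithm}

A $2\times2$ game allows a better method. If an entry shows that one column is bad, then the row containing that entry cannot be exploited through the bad column. That row becomes a safe default. Algorithm~\ref{alg:two} measures how exploitable the other row might be, and tests it for a correspondingly limited time.

\begin{algorithm}[ht]
\caption{TPZSG-$2{\times}2$ (each step uses fresh observations)}\label{alg:two}
\begin{algorithmic}[1]
\State Play all four pairs in sweeps, with confidence radius $\sqrt{L/s}$ after $s$ sweeps. Stop when the intervals show that some entry is strictly above both entries of the other column, or strictly below both entries of the other row. Relabel the actions, and pass to $-A^\top$ if needed, so that this conclusion reads $A(1,2)>\max\{A(1,1),A(2,1)\}$.
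\State Play $(2,2)$ and $(1,1)$ each $k=\lceil T^{4/7}\rceil$ times. Let $\hat y$ be the empirical value of $A(2,2)-A(1,1)$. Set $g=\hat y_-+k^{-1/2}$ and $\gamma=\sqrt{g/k}$.
\State Alternate between $(2,1)$ and $(1,1)$. Let $S_t$ be the sum of the first $t$ payoffs of $(2,1)$ minus that of $(1,1)$. If $S_t\le\gamma t-1/\gamma$, commit to $(1,1)$. Otherwise, if $S_t>\sqrt{2Lt}$, commit to $(2,1)$. Otherwise continue.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ext}
For every $T\ge1$,
\[
\mathfrak R_T\asymp
\begin{cases}
\min\{T,\sqrt{mT}\}, & l=1,\\
T^{4/7}, & m=l=2,\\
\min\{T,(ml)^{1/3}T^{2/3}\}, & m\ge3,\ l\ge2.
\end{cases}
\]
These rates are attained by Algorithms~\ref{alg:duel}, \ref{alg:two} and \ref{alg:halving}, respectively.
\end{theorem}

\begin{proof}[Proof Sketch]
When $m\ge3$, one row can make all columns but one expensive. Each remaining row, except the optimal one, hides a single entry $-\eps$ in those columns. The learner then pays about $N/\eps^2$ to search, or $\eps T$ for not searching. In a $2\times2$ game, an improvement of size $\delta$ can be ignored at cost $\delta T$, tested in a row of exploitability $\eps$ at cost $\eps/\delta^2$, or ruled out through an expensive entry at cost $1/\eps^2$. The three costs balance at $T^{4/7}$. See Appendix~\ref{app:ext}.
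\end{proof}

Theorem~3 of \cite{yd}, with $\sigma=1$ and its threshold set to $4\sqrt{e/T}$, would give $R_T=O(N\sqrt T)$ for every game with a unique pure NE. By Theorem~\ref{thm:ext} and Lemma~\ref{lem:dense}, no algorithm has this guarantee when $l\ge2$. The argument in \cite{yd} treats the entry that exposes a bad pair as having been sampled in the current phase, although that entry may already have been eliminated.

\section{TPZSG-VE Algorithm}\label{sec:ve}

Elimination can still be used if the test is changed. The value elimination (VE) procedure in Algorithm~\ref{alg:ve} stops sampling an entry only when it knows on which side of the value that entry lies. We use it to remove clearly exploitable actions before running TPZSG-Duel.

\begin{algorithm}[ht]
\caption{TPZSG-VE$(\eps)$, for $\eps\in(0,1]$}\label{alg:ve}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $[A^-(i,j),A^+(i,j)]=[-1,1]$ for all pairs, and $\eta_s=2^{1-s}$
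\State At all times, the \emph{bracket} is $[v^-,v^+]$, where $v^\pm=\max_i\min_jA^\pm(i,j)$
\For{$s=1,2,\dots$, up to the first $s$ with $\eta_s\le\eps$}
\State Call a pair active if its interval meets the bracket at the start of this phase
\State Play each active pair $\lceil4L/\eta_s^2\rceil$ times
\State Intersect its interval with the interval of length $\eta_s$ centered at the mean of these plays
\EndFor
\State Discard each row that has an interval strictly below the bracket
\State Discard each column that has an interval strictly above the bracket
\State \Return the remaining subgame (if an interval or the subgame is empty, play arbitrarily)
\end{algorithmic}
\end{algorithm}

Let $\mathfrak R_T(B)$ be the minimax external regret among algorithms with $\sup_{A\in\cP}V_T(A)\le B$. For $T\ge d$, Theorem~\ref{thm:value} shows that such algorithms exist only if $B\ge c\sqrt{dT}$.

\begin{theorem}\label{thm:front}
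There is a universal $C_0$ such that, for $l\ge2$ and $B\ge C_0\sqrt{(m+l)T}$,
\[
cF\le\mathfrak R_T(B)\le CF\ln(NT),\qquad
F=\begin{cases}
T^{4/7}+(T/B)^{4/3}, & m=l=2,\\
\min\{T,\ N^{1/3}T^{2/3}+NT/B\}, & m\ge3.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof Sketch]
TPZSG-VE incurs absolute Nash regret $O(NL/\eps)$ and leaves a subgame in which every pair has $\Delta_{ij}\le4\eps$. The lower bounds use the same games as Theorem~\ref{thm:ext}. See Appendix~\ref{app:front}.
\end{proof}

In $2\times2$ games, therefore, insisting on $V_T=O(\sqrt T)$ raises the exponent of the external regret from $4/7$ to $2/3$. In large $m\times m$ games, an algorithm with optimal absolute Nash regret has linear external regret until $T$ is of order $m^3$, although the unconstrained threshold is $m^2$. Up to logarithms, the two minimax rates become compatible only when $T$ reaches $m^5$.

\section{TPZSG-Verify Algorithm}\label{sec:verify}

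We finally consider a fixed game and let $T$ grow. Call $A\in\cP$ \emph{generic} if $|v|<1$ and exactly one entry equals $v$. For such a game, define
\begin{align}
\kappa_R(A)&=\sum_{i\ne i^*}\ \min_{j:\Delta^*_{ij}>0}\frac{2\Delta_{ij}}{(\Delta^*_{ij})^2}+\sum_{j\ne j^*}\ \min_{i:\Delta^*_{ij}<0}\frac{2\Delta_{ij}}{(\Delta^*_{ij})^2},\label{eq:kappa}\\
\kappa_V(A)&=\sum_{i\ne i^*}\frac2{a_i}+\sum_{j\ne j^*}\frac2{b_j}.\notag
\end{align}
We treat both regrets together. Let $X\in\{R,V\}$, and let the cost $f_{ij}$ be $\Delta_{ij}$ or $|\Delta^*_{ij}|$, respectively. Then $\kappa_X$ is the right side of \eqref{eq:kappa} with $f_{ij}$ in place of $\Delta_{ij}$.

A collection of intervals \emph{certifies} a pair if every other row contains an interval strictly below the interval of that pair, and every other column contains an interval strictly above it. Algorithm~\ref{alg:verify} first tries the cheapest certificate. In it, $\lambda=\ln T$, and an interval built from $k$ fresh plays is their mean plus or minus $\sqrt{2\lambda/k}$.

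\begin{algorithm}[ht]
\caption{TPZSG-Verify with fallback algorithm $\pi$ (if $\lambda<1$ or $N\lambda^2>\sqrt T$, just run $\pi$)}\label{alg:verify}
\begin{algorithmic}[1]
\State Play every pair $\lceil\sqrt\lambda\rceil$ times to form $\hat A$. Unless $\hat A$ has a pure NE $(\hat\imath,\hat\jmath)$ whose value occurs only once, go to Step 4.
\State Using the gaps of $\hat A$, choose a \emph{witness} minimizing $\hat f_{ij}/(\hat\Delta^*_{ij})^2$ in each row $i\ne\hat\imath$ among entries with $\hat\Delta^*_{ij}>0$, and in each column $j\ne\hat\jmath$ among entries with $\hat\Delta^*_{ij}<0$.
\State Build intervals from $\lceil\lambda^2\rceil$ plays of $(\hat\imath,\hat\jmath)$ and $\lceil\min\{\lambda^2,\,2\lambda(1+\lambda^{-1/8})/(\hat\Delta^*_{ij})^2\}\rceil$ plays of each witness. If they certify $(\hat\imath,\hat\jmath)$, commit to it.
\State Build intervals from $\lceil\lambda^2\rceil$ plays of every pair. If they certify a pair, commit to it. Otherwise run $\pi$.
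\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inst}
Let $X\in\{R,V\}$.
\begin{enumerate}[label=(\alph*)]
\item If an algorithm has $X_T=o(T^\alpha)$ on every generic game for every $\alpha>0$, then $\liminf_T X_T(A)/\ln T\ge\kappa_X(A)$ for every generic $A$.
\item Algorithm~\ref{alg:verify} has $X_T(A)/\ln T\to\kappa_X(A)$ for every generic $A$. On every $A\in\cP$, each of its two regrets exceeds that of $\pi$ by at most $C\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A row is ruled out by its entries below $v$, and a column by its entries above $v$. These sets of entries are disjoint, so their costs add. See Appendix~\ref{app:inst}.
\end{proof}

Taking $\pi$ from Theorem~\ref{thm:value} or~\ref{thm:ext} gives an algorithm that is both minimax optimal and asymptotically instance optimal. Since $a_i=\Delta_{ij^*}$ and $b_j=\Delta_{i^*j}$, a coefficient of the form $\sum1/\Delta_{ij}$ is correct for $V_T$, and only the pairs in the row and column of the equilibrium contribute. For $R_T$ it is too small in general. The game $\left(\begin{smallmatrix}0&1/2\\-\eps^2&-\eps\end{smallmatrix}\right)$ has smallest positive gap $\Delta_{21}=\eps$ for small $\eps$, but $\kappa_R\asymp\eps^{-2}$. For generic separable games, $\kappa_R$ reduces to the expression in the lower bound of \cite{abe}.

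\section{Discussion}

Under centralized control, staying close to the value of a game with a pure NE is as easy as a bandit problem with $m+l$ arms. Playing pairs that are close to equilibrium is polynomially harder. For that goal, once both players have at least two actions and one has at least three, exploring and then committing is minimax optimal.

Three questions remain. The first is whether the logarithm in Theorem~\ref{thm:front} can be removed. The second is a sharp finite-time version of Theorem~\ref{thm:inst}, which would have to include the cost of finding the best witnesses. The third is whether Theorem~\ref{thm:value} extends to games without a pure NE, with the distance to $v$ replaced by the distance to the interval between the pure maximin and minimax values.

\appendix

\section{Useful Properties}

We use the following standard facts from \cite[Chapters 3, 5, 14 and 15]{ls}.

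\begin{enumerate}[label=(P\arabic*)]
\item A $1$-subgaussian $\xi$ satisfies $\E e^{z\xi}\le e^{z^2/2}$ and $\E\xi^2\le1$. A signed sum of $k$ successive noise terms exceeds $x>0$ with probability at most $e^{-x^2/(2k)}$.
\item Optional stopping applies at bounded stopping times. A nonnegative supermartingale started at $z$ ever reaches $1$ with probability at most $z$.
\item Run one algorithm on matrices $A$ and $A'$ with standard Gaussian noise, up to a bounded stopping time. Let $P$ and $P'$ be the laws of the history, and $n_{ij}$ the number of observations of $(i,j)$. Then
\[
\KL(P,P')=\tfrac12\sum_{i,j}\E_P[n_{ij}]\,(A(i,j)-A'(i,j))^2.
\]
For every event $G$ of this history, $|P(G)-P'(G)|\le\sqrt{\KL/2}$ and $P(G)+P'(G^c)\ge\frac12e^{-\KL}$.
\item For $k\ge2$ and $T\ge k-1$, every algorithm has regret at least $\frac1{27}\sqrt{(k-1)T}$ on some $k$-armed unit-variance Gaussian bandit with means in $[0,1]$ \cite[Theorem 15.2]{ls}.
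\end{enumerate}

\section{Proof of Theorem \ref{thm:value}}\label{app:value}

We first analyze one tournament. If $\phi<0$, it is cut off at the horizon, so its last duel may be unfinished. If $\phi>0$, we let it run to completion, beyond the horizon if necessary. This can only add nonnegative costs.

There are fewer than $d$ duels, and at the start of a duel no capital exceeds $(h+d)/\eps$. For $\phi>0$ we have $W_t+U_t=W+U-4\eps t$. Hence all stopping times below are bounded, for either sign of $\phi$.

\begin{lemma}[Survival]\label{lem:surv}
If $A(i,j)\ge\theta+\phi+\eps$ for all $j$, then row $i$ is removed with probability at most $e^{-h}$. The same holds for a column $j$ with $A(i,j)\le\theta-\phi-\eps$ for all $i$.
\end{lemma}
\begin{proof}
Condition on the start of a duel of row $i$. The increments of $W_t$ have mean at least $\eps$, so $e^{-2\eps(W_t-W)}$ is a supermartingale by (P1). Thus $Y=e^{-2\eps(W_\tau-W)}$ has conditional mean at most $1$. The new capital $W'=\min\{W_\tau,W+1/\eps\}$ satisfies
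\[
e^{-\eps(W'-W)}=\max\{\sqrt Y,e^{-1}\}\le\frac{1+Y}2.
\]
Therefore $\exp(-\eps\cdot\text{capital of row }i)$, observed after each duel, is a supermartingale. It starts at $e^{-h}$ and is at least $1$ if the row is removed. Now apply (P2). The argument for columns is symmetric.
\end{proof}

\begin{lemma}[Cost]\label{lem:cost}
Let $\cT$ be the length of the tournament, and let $D$ be the sum of $|A(i_t,j_t)-\theta|$ over its rounds. Then
\[
\E D\le\frac{d(h+4)}\eps+3\eps\,\E\cT.
\]
If $\phi=2\eps$, then also $3\eps\,\E\cT\le d(h+7)/\eps$.
\end{lemma}
\begin{proof}
For each duel, let $Z$ be the value of $|r-\theta|$ in its last round, and let $\Omega$ be the sum of these values. The inequality $|\xi|\le1/\eps+\eps\xi^2/4$ gives $Z\le3/\eps+\eps\xi^2/4$, where $\xi$ is the noise in that round. By (P1) and (P2), the sum of $\xi_t^2$ over all rounds has mean at most $\E\cT$. Hence
\begin{equation}\label{eq:over}
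\E\Omega\le3d/\eps+\eps\,\E\cT/4.
\end{equation}

Consider a duel of length $\tau$ at $(i,j)$, and put $\mu=A(i,j)-\theta$. Conditionally on its start, optional stopping gives $\E S_\tau=\mu\,\E\tau$. Its expected contribution to $D$ is therefore $|\mu|\,\E\tau\le\E|S_\tau|$.

If the row is removed, then $W_\tau\le0<W_{\tau-1}$, so
\[
-W+\phi(\tau-1)-Z\le S_\tau\le-W+\phi\tau,\qquad\text{and hence}\qquad|S_\tau|\le W+2\eps\tau+Z.
\]
If the column is removed, the same bound holds with $U$ in place of $W$. If the duel is unfinished, it holds with $\max\{W,U\}$.

Charge each finished duel to an action that it removes, and an unfinished duel to the participant with the larger starting capital. No action is charged twice. An action that has survived $k$ duels has capital at most $(h+k)/\eps$, and each finished duel has at most one survivor. The charged capitals thus sum to at most $d(h+1)/\eps$. It follows that
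\[
\E D\le d(h+1)/\eps+2\eps\,\E\cT+\E\Omega,
\]
and \eqref{eq:over} gives the first claim.

Now let $\phi=2\eps$. Consider the total capital of all actions, counting removed actions at their final values. It starts at $dh/\eps$, falls by $4\eps$ in each round, and is never increased by the cap. In each duel, $(W_\tau)_-+(U_\tau)_-\le4\eps+Z$. The final total is therefore at least $-4\eps d-\Omega$, which gives
\[
4\eps\cT\le dh/\eps+4\eps d+\Omega.
\]
Take expectations, and use \eqref{eq:over} and $\eps\le1$.
\end{proof}

If $T\le d$, the bound $V_T\le2T$ suffices. Assume $T>d$, and note that $d/\rho=\rho T=\sqrt{dT}$.

\paragraph{Search phase.} The intervals $I_s=[\theta_s-w_s,\theta_s+w_s]$ are nested, and $v\in I_0=[-1,1]$. Suppose that $v\in I_s$. Then $v\notin I_{s+1}$ can happen in only two ways: $v>\theta_s+w_s/2$ and all rows are removed, or $v<\theta_s-w_s/2$ and all columns are removed. In this tournament $\phi+\eps=w_s/2$. Applying Lemma~\ref{lem:surv} to $i^*$ or to $j^*$ gives
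\[
\PP(v\in I_s\setminus I_{s+1})\le e^{-(K-s)}.
\]
Let $G$ be the distance from $v$ to $I_K$. On the event above, $G\le2w_s$. Therefore
\[
\E G\le2w_K\sum_{q\ge1}\Big(\frac4{3e}\Big)^q\le2\rho.
\]

In tournament $s$ we have $|\theta_s-v|\le w_s+G$. At most $T$ rounds are actually played, so the term $G$ contributes at most $2\rho T$ to the regret in total. By Lemma~\ref{lem:cost} with $\eps=w_s/6$ and $h=K-s\ge1$, the rest of the regret in this phase is at most
\[
\sum_{s<K}\E[D_s+w_s\cT_s]\le C\sum_{s<K}\frac{d(K-s)}{w_s}\le\frac{Cd}{w_K}\sum_{q\ge1}q\Big(\frac34\Big)^q\le\frac{Cd}\rho.
\]
The last step uses $w_K>3\rho/4$.

\paragraph{Tracking phase.} Let $\zeta=|\theta_K-v|\le\rho+G$, so that $\E\zeta\le3\rho$. Condition on the search phase. Let $q_0$ be the first $q$ with $\eps_q\ge\zeta$. Then $\eps_{q_0}\le\rho+2\zeta$.

In a tournament with $q\ge q_0$, Lemma~\ref{lem:surv} applies to both $i^*$ and $j^*$. Such a tournament can finish only if one of them is removed, which has conditional probability at most $2e^{-3}<1/8$. Let $Q$ be the last stage started, with $Q=0$ if none is started. Then
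\[
\E\eps_Q\le\E\eps_{q_0}\sum_{r\ge0}2^r8^{-r}\le10\rho.
\]
By Lemma~\ref{lem:cost}, stage $q$ contributes at most $7d/\eps_q+3\eps_q\E\cT_q$ to the expected sum of $|A(i_t,j_t)-\theta_K|$. This also holds for a stage of arbitrary play, since there $\eps_q>1$. As $\sum_q\eps_q\cT_q\le\eps_QT$, the regret of the phase is at most
\[
14d/\rho+3T\,\E\eps_Q+T\,\E\zeta\le47\sqrt{dT}.
\]
This proves the upper bound.

\paragraph{Lower bound.} If every row is constant, the game is a bandit and $V_T$ is its usual regret. Apply (P4) with $k=\min\{m,T+1\}$, letting any further rows be copies of row $k$. Since $m-1\ge d/4$, this gives $\mathfrak V_T\ge c\min\{T,\sqrt{dT}\}$. \qed

\section{Proof of Theorem \ref{thm:ext}}\label{app:ext}

For $l=1$ we have $R_T=V_T$, and Theorem~\ref{thm:value} applies. Assume $l\ge2$.

\subsection{Upper bound for $m\ge3$}

\begin{lemma}\label{lem:halving}
Suppose that each of $\mu_1,\dots,\mu_p$ has, for every $k$, an estimator using at most $\beta k$ plays with mean absolute error at most $\eta/\sqrt k$. Then halving with parameter $k$ uses at most $9\beta pk$ plays. The expected suboptimality of its candidate, and the mean absolute error of its estimate of $\max_i\mu_i$, are both at most $23\eta/\sqrt k$.
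\end{lemma}
\begin{proof}
Since $p_s\le2^{-s}p$, the stages use at most $2\beta pk\sum_s(3/4)^s=8\beta pk$ plays. The final estimate uses at most $\beta k$ more.

Let $e_i$ be the absolute errors in stage $s$, and let $i_0$ be the best candidate entering it. If $i_0$ is dropped, every kept $i$ has $\mu_i\ge\mu_{i_0}-e_{i_0}-e_i$. At least $p_s/3$ candidates are kept, so one of them has $e_i\le(3/p_s)\sum_{i'}e_{i'}$. The best remaining value thus falls by at most $4\eta(2/3)^{s/2}/\sqrt k$ in expectation. These losses sum to less than $22\eta/\sqrt k$, and the final estimate adds an error of at most $\eta/\sqrt k$.
\end{proof}

Entries have estimators with $\beta=\eta=1$. By the lemma, row minima have estimators with $\beta=9l$ and $\eta=23$. A second application shows that $\hat\imath$ is found with at most $81Nk$ plays and has $\E a_{\hat\imath}\le529/\sqrt k$. The same holds for $\hat\jmath$. Hence $R_T\le C(Nk+T/\sqrt k)$, which is at most $CN^{1/3}T^{2/3}$ when $T\ge N$. When $T<N$, use $R_T\le2T$.

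\subsection{Lower bound for $m\ge3$}

\begin{lemma}\label{lem:large}
Let $m\ge3$, $l\ge2$, $\eps\in(0,1]$ and $c_0=1/12288$. For every algorithm there is an $A\in\cP$ such that either $R_T(A)\ge\eps T/16$, or both $R_T(A)\ge c_0N/\eps^2$ and $V_T(A)\ge c_0N/\eps$.
\end{lemma}
\begin{proof}
Put $p=m-1\ge2$ and $q=l-1\ge1$, so that $pq\ge N/3$. Call $\{1,\dots,p\}\times\{2,\dots,l\}$ the \emph{block}. For $J\in\{2,\dots,l\}^p$, define $A^J$ as follows. Its last row is $(-1,1,\dots,1)$, and the rest of its first column is $0$. Its block entries equal $\eps$, except that $A^J(i,J_i)=-\eps$ for each $i\le p$.

Let $A^{i,J}$ be obtained from $A^J$ by changing entry $(i,J_i)$ to $\eps$. This game does not depend on $J_i$. It has the pure NE $(i,1)$ and value $0$. Every other pair has $\Delta\ge\eps$, and every block pair has $\Delta\ge1$ and $|\Delta^*|=\eps$. The matrix $A^J$ is not in $\cP$ and serves only as a reference. Write $P_{i,J}$ and $P_J$ for the corresponding laws.

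Set $K=q/(64\eps^2)$ and $M=pK/8$. Let $F_i$ be the event that at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item more than $K$ of the first $\lfloor M\rfloor$ block plays are in row $i$;
\item row $i$ receives at most $K$ block plays in total, and $n_{i1,T}>T/2$.
\end{enumerate}
On any trajectory, at most $M/K+1$ of the events $F_i$ occur. Hence $\frac1p\sum_iP_J(F_i)\le\frac18+\frac12$.

Stop the history when the algorithm selects its $(\lfloor K\rfloor+1)$-th block play in row $i$, before the payoff is observed, or after round $T$ if this never happens. The stopped history determines $F_i$. By (P3), the divergence from $P_{i,J}$ to $P_J$ on this history is $2\eps^2$ times the expected number of observations of $(i,J_i)$ under $P_{i,J}$. That law does not depend on $J_i$. So the average divergence over a uniform $J$ is at most $2\eps^2K/q=1/32$.

By (P3) and Jensen's inequality, the average of $P_{i,J}(F_i)-P_J(F_i)$ is at most $1/8$. Thus $P_{i,J}(F_i)\le3/4$ for some $i$ and $J$.

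If the block is played at most $M$ times and $n_{i1,T}>T/2$, then $F_i$ occurs. In the game $A^{i,J}$, one of two events therefore has probability at least $1/8$. The first is $n_{i1,T}\le T/2$, which gives $R_T\ge\eps T/16$. The second is that the block is played more than $M$ times, which gives $R_T\ge M/8$ and $V_T\ge\eps M/8$. Finally, $M/8\ge c_0N/\eps^2$.
\end{proof}

Taking $\eps=\min\{1,(N/T)^{1/3}\}$ gives $\mathfrak R_T\ge c\min\{T,N^{1/3}T^{2/3}\}$.

\subsection{Upper bound for $m=l=2$}

By (P1), all intervals in Step~1 of Algorithm~\ref{alg:two} are valid except with probability $1/T$. The exception costs at most $2$. Suppose that they are valid, and put $H=\max\{a_1,a_2,b_1,b_2\}$.

If $H=b_j>0$, an entry of column $j$ exceeds both entries of the other column by at least $H$. The symmetric statement holds if $H=a_i>0$. So sweep $s+1$ is played only if $H\le4\sqrt{L/s}$. Every pair has $\Delta_{ij}\le2H$. Step~1 therefore costs at most $C\sqrt{LT}$, and its conclusion is correct.

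Condition on a correct conclusion. Then every pure NE lies in column~1. Put $x=A(2,1)-A(1,1)$ and $y=A(2,2)-A(1,1)$. Step~2 costs at most $4k$ and gives $\E|\hat y-y|\le\sqrt{2/k}$. In Step~3, except with probability $1/T$,
\begin{equation}\label{eq:conf}
|S_t-xt|\le\sqrt{2Lt}\quad\text{for all }t\le T.
\end{equation}
This exception also costs at most $2$. Let $\tau$ be the number of alternations in Step~3.

\medskip\noindent\textbf{Case 1:} $x>0$. The pure NE must be $(2,1)$. Hence $y\ge x>0$, $\Delta_{21}=0$ and $\Delta_{11}=x$. Under \eqref{eq:conf}, the test continues past $t$ only if $xt\le2\sqrt{2Lt}$. So it costs at most $x\tau\le2+2\sqrt{2LT}$.

Now fix $\gamma$. If $x\ge2\gamma$, the increments of $S_t-\gamma t$ have mean at least $x/2$ and contain two noise terms. Thus $\exp(-\frac x2(S_t-\gamma t))$ is a supermartingale, and the probability of committing to $(1,1)$ is at most $e^{-x/(2\gamma)}$. Whether or not $x\ge2\gamma$, it follows that $x$ times this probability is at most $2\gamma$.

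Since $y>0$, we have $\E g\le3/\sqrt k$, and so $\E\gamma\le2k^{-3/4}$. The expected cost of the commitment is at most $4Tk^{-3/4}\le4T^{4/7}$.

\medskip\noindent\textbf{Case 2:} $x\le0$. Here $\Delta_{11}=0$ and $\Delta_{21}\le|x|+y_-$. Under \eqref{eq:conf}, the algorithm never commits to $(2,1)$. Fix $\gamma$, and let $\omega=\gamma+|x|$ be the drift of $\gamma t-S_t$. For $t\ge2/(\gamma\omega)$, (P1) gives
\[
\PP(\tau>t\mid\gamma)\le\PP(\gamma t-S_t<1/\gamma\mid\gamma)\le e^{-\omega^2t/16}.
\]
Summing over $t$ and using $\omega\ge\gamma$, we obtain $\E[\tau\mid\gamma]\le1+18/(\gamma\omega)$. Therefore
\[
\Delta_{21}\E[\tau\mid\gamma]\le2+\frac{18}\gamma+\frac{18y_-}{\gamma^2}\le2+18k^{3/4}+18k\,\frac{y_-}g.
\]
Since $y_-\le\hat y_-+|\hat y-y|$, we have $\E[y_-/g]\le1+\sqrt k\,\E|\hat y-y|\le3$. Step~3 thus costs at most $Ck$.

\medskip
In both cases, $R_T\le C(T^{4/7}+\sqrt{LT})\le CT^{4/7}$.

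\subsection{Lower bound for $m=l=2$}

\begin{lemma}\label{lem:small}
Let $\delta\in[T^{-1/2},1]$ and $\eps=\delta^{2/3}$, and put
\[
A=\begin{pmatrix}0&1\\0&-\eps\end{pmatrix},\qquad A'=\begin{pmatrix}0&1\\\delta&\eps\end{pmatrix}.
\]
Every algorithm has $R_T(A)\ge\delta^{-4/3}/16$ or $V_T(A')>\delta T/4$.
\end{lemma}
\begin{proof}
The game $A$ has the pure NE $(1,1)$, with $\Delta_{21}=\eps$, $\Delta_{12}=1$ and $\Delta_{22}=1+\eps$. Since $\delta\le\eps$, the game $A'$ has the pure NE $(2,1)$ and value $\delta$. Let $P$ and $P'$ be the two laws.

Suppose that $R_T(A)<\delta^{-4/3}/16=1/(16\eps^2)$. By (P3) and $\delta^2=\eps^3$,
\[
\KL(P,P')=\tfrac12\eps^3\,\E_P[n_{21,T}]+2\eps^2\,\E_P[n_{22,T}]\le2\eps^2R_T(A)\le\tfrac18.
\]
Also, $P(n_{11,T}\le T/2)\le2R_T(A)/(\eps T)\le1/(8\delta^2T)\le1/8$. Hence $P'(n_{11,T}>T/2)\ge7/8-1/4$, and $V_T(A')\ge5\delta T/16$.
\end{proof}

Taking $\delta=T^{-3/7}$ and using $V_T\le R_T$ gives $\mathfrak R_T\ge T^{4/7}/16$. \qed

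\section{Proof of Theorem \ref{thm:front}}\label{app:front}

\paragraph{Lower bounds.} Since $\mathfrak R_T(B)\ge\mathfrak R_T$, only the terms involving $B$ need proof.

For $m\ge3$, apply Lemma~\ref{lem:large} with $\eps=\min\{1,c_0N/(2B)\}$. Its second alternative would give $V_T\ge2B$. So the first holds, and $\mathfrak R_T(B)\ge c\min\{T,NT/B\}$.

For $m=2$ and $B\le T/4$, Lemma~\ref{lem:small} with $\delta=4B/T$ gives $\mathfrak R_T(B)\ge c(T/B)^{4/3}$. For $B>T/4$, this term is at most a constant and is absorbed by $T^{4/7}$.

\medskip
The upper bounds rest on the following lemma.

\begin{lemma}\label{lem:ve}
With probability at least $1-1/T$, the following hold for TPZSG-VE$(\eps)$. It uses at most $CNL/\eps^2$ rounds, and the sum of $|\Delta^*|$ over these rounds is at most $CNL/\eps$. If it finishes, the returned subgame contains every pure NE of $A$, and its rows and columns satisfy $a_i\le2\eps$ and $b_j\le2\eps$.
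\end{lemma}
\begin{proof}
There are at most $T$ phases. By (P1), all intervals are valid except with probability $2NTe^{-L/2}=1/T$. Suppose that they are. Then the brackets are nested and contain $v$, and an inactive pair stays inactive.

We claim that the bracket after phase $s$ has length at most $\eta_s$. Let $\Pi$ be the projection onto the bracket at the start of that phase. It is nondecreasing and fixes the new endpoints, so
\[
v^\pm=\max_i\min_j\Pi(A^\pm(i,j)).
\]
For an inactive pair, the two projected endpoints coincide. For an active pair, they differ by at most $\eta_s$. This proves the claim.

Consequently, a pair whose interval meets the bracket after phase $s$ has $|\Delta^*|\le2\eta_s$. This is also true for $s=0$. Phase $s$ therefore has at most $5NL/\eta_s^2$ rounds, each with $|\Delta^*|\le4\eta_s$. The last phase has $\eta_s>\eps/2$, and summing gives the first two bounds.

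A discarded row has an entry below $v$ and a discarded column has an entry above $v$, so neither belongs to a pure NE. Each interval in a retained row either lies above the final bracket or meets it. The corresponding entry is thus at least $v-2\eps$. Columns are symmetric.
\end{proof}

\paragraph{Upper bound for $m\ge3$.} Run TPZSG-VE$(\eps)$, and then run TPZSG-Duel on the returned subgame. On the event of Lemma~\ref{lem:ve}, this subgame has a pure NE and value $v$, and all of its pairs have $\Delta_{ij}\le4\eps$ in the original game. By Theorem~\ref{thm:value}, for a universal $C_1$,
\[
V_T\le C_1\big(\sqrt{dT}+NL/\eps\big),\qquad R_T\le C_1\big(NL/\eps^2+\eps T\big).
\]
Take $C_0\ge2C_1$ and $\eps=\max\{(NL/T)^{1/3},\,2C_1NL/B\}$. If $\eps>1$, run TPZSG-Duel alone. In either case $V_T\le B$ and
\begin{equation}\label{eq:front}
R_T\le C\min\{T,\ (NL)^{1/3}T^{2/3}+NLT/B\}.
\end{equation}
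This proves the claim for $m\ge3$. The bound \eqref{eq:front} holds for $2\times2$ games as well.

\paragraph{Upper bound for $m=2$.} Let $\delta\le1$. Run TPZSG-VE$(\delta^{2/3})$, and then run TPZSG-VE$(\delta)$ afresh on the returned subgame. Suppose that the event of Lemma~\ref{lem:ve} holds for both runs. Every pure NE of $A$ then survives both, and we can name a pair with $\Delta_{ij}\le4\delta$ as follows.
\begin{itemize}
\item If the first run discards nothing, any pair surviving the second run will do.
\item If only one pair survives both runs, it is a pure NE.
\item Otherwise, up to symmetry, the first run discards only column~2 and the second discards nothing. The first run has then found a row $i$ with $A(i,2)>v$, and the second guarantees $A(i,1)\ge v-2\delta$. Since $b_1=0$, we have $\Delta_{i1}\le2\delta$.
\end{itemize}
Commit to this pair. Every play in the second run has $\Delta_{ij}\le4\delta^{2/3}$. So for a universal $C_2$,
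\[
V_T\le C_2(L/\delta+\delta T),\qquad R_T\le C_2(L\delta^{-4/3}+\delta T).
\]

If $B\ge2C_2\sqrt{LT}$, choose $\delta=\min\{T^{-3/7},\,B/(2C_2T)\}$. Since $LT^{3/7}\le C\sqrt T$, a large enough $C_0$ ensures $V_T\le B$, and we obtain $R_T\le CLF$. If $B<2C_2\sqrt{LT}$, use \eqref{eq:front} instead. It gives $R_T\le CL^{1/3}T^{2/3}\le CL(T/B)^{4/3}$. \qed

\section{Proof of Theorem \ref{thm:inst}}\label{app:inst}

In this appendix, asymptotic notation refers to $T\to\infty$ and may depend on $A$.

\paragraph{Part (a).} Fix $\eta>0$ such that $2\eta$ is smaller than $1-|v|$ and than every nonzero $|\Delta^*_{ij}|$. For a row $i\ne i^*$, form $A'$ by setting $A'(i,j^*)=v+\eta$ and raising every other entry of row $i$ that is below $v$ to $v+2\eta$. Then $A'$ is generic, with pure NE $(i,j^*)$. In $A'$, the pair $(i^*,j^*)$ costs at least $\eta$ under both regrets. In $A$, every pair other than $(i^*,j^*)$ has positive cost.

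Let $P$ and $P'$ be the two laws. The assumption on the algorithm implies
\[
P(n_{i^*j^*,T}\le T/2)+P'(n_{i^*j^*,T}>T/2)=o(T^{\alpha-1})\quad\text{for every }\alpha>0.
\]
By (P3),
\[
\tfrac12\sum_{j:\Delta^*_{ij}>0}\E_P[n_{ij,T}]\,(\Delta^*_{ij}+2\eta)^2\ge\KL(P,P')\ge(1-o(1))\ln T.
\]
The entries of row $i$ below $v$ therefore contribute at least
\[
(1-o(1))\ln T\cdot\min_{j:\Delta^*_{ij}>0}\frac{2f_{ij}}{(\Delta^*_{ij}+2\eta)^2}
\]
to $X_T(A)$. The symmetric argument applies to the entries above $v$ in each column $j\ne j^*$. These $m+l-2$ sets of entries are disjoint. Sum their contributions and let $\eta\to0$.

\paragraph{Part (b): the bound on all of $\cP$.} Suppose that valid intervals certify $(i,j)$. Every row then has minimum at most $A(i,j)$, and every column has maximum at least $A(i,j)$. Hence $v=A(i,j)$. The inequalities are strict for all other rows and columns, so $(i,j)$ is the pure NE.

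At most $2N$ intervals are built, and each fails with probability at most $2/T$. Wrong commitments thus cost at most $8N$. Steps 1--4 use at most $CN\lambda^2$ exploratory rounds, and they are run only when $N\le N\lambda^2\le\sqrt T$. A truncated run of $\pi$ costs no more than a full run. This proves the bound of $C\sqrt T$ on the excess regret.

\paragraph{Part (b): the limit.} Fix a generic $A$. Step~1 costs $O(\sqrt\lambda)$. By (P1), all entries of $\hat A$ are within $\lambda^{-1/5}$ of those of $A$, except with probability $2N\exp(-\lambda^{1/10}/2)$.

On this event, for large $T$, we have $(\hat\imath,\hat\jmath)=(i^*,j^*)$, and all nonzero gaps and costs are estimated within a factor $1+O(\lambda^{-1/5})$. So each witness attains its minimum in $\kappa_X$ up to a factor $1+o(1)$. It is played
\[
\frac{2\lambda}{(\Delta^*_{ij})^2}\big(1+\lambda^{-1/8}+O(\lambda^{-1/5})\big)
\]
times. The plays of $(i^*,j^*)$ are free, so the exploration in Step~3 costs $(\kappa_X(A)+o(1))\lambda$.

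The interval of a witness has radius $|\Delta^*_{ij}|\big(1-\frac12\lambda^{-1/8}+o(\lambda^{-1/8})\big)$, and the interval of $(i^*,j^*)$ has radius $O(\lambda^{-1/2})$. Certification can therefore fail only if some fresh mean has error $\Omega(\lambda^{-1/8})$. Each mean uses $\Omega(\lambda)$ plays, so this has probability $\exp(-\Omega(\lambda^{3/4}))$.

Altogether, the probability that $\hat A$ is inaccurate or that Step~4 is reached is $o(\lambda^{-2})$. Exploration in these cases takes $O(\lambda^2)$ rounds and contributes $o(1)$. Step~4 fails to certify a pair with probability $\exp(-\Omega(\lambda^2))=o(1/T)$, so the fallback also contributes $o(1)$. Wrong commitments contribute $O(1)$.

Hence $X_T(A)\le(\kappa_X(A)+o(1))\ln T$ on every generic game. Part (a) now applies to this algorithm and gives the matching lower bound. \qed

\end{document}
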